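# Threshold policies that only improve: optimal regret and the price of discrete contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Eligibility rules and clinical guidelines are often thresholds on a linear score. Whoever revises one would like to do so rarely, without randomizing, and only when the new rule is better than the old. We determine the regret that these demands allow in linear contextual bandits. In any dimension and with any number $k$ of arms, we give an algorithm that uses deterministic threshold policies, changes policy at most $k\log_2T+1$ times in $T$ rounds, and with high probability improves the expected reward at every change. It applies to every context distribution for which the initial policy identifies the linear model. Its regret is $\tilde O(\sqrt T+\alpha^{1/3}T^{2/3})$, where $\alpha$ is the largest probability of a single context, and we prove that both terms are necessary. One continuous covariate therefore suffices for $\sqrt T$ regret with no detrimental change, while discrete covariates can force $T^{2/3}$. For two arms and atomless contexts in dimension $d$, the minimax regret is $\tilde\Theta(\min\{T,\sqrt{\kappa dT}\})$, where $\kappa$ measures how far one must extrapolate from the initial policy.

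## 1 Introduction

A health service treats patients whose risk score exceeds a cutoff, and a college supports students whose family income falls below one. Such rules are published in advance and treat identical cases identically. They can be revised, but a revision is expensive, and one that leaves the population worse off is hard to defend. The only evidence available for a revision comes from the rules that preceded it.

Lansdell, Triantafillou and Kording (2019) cast this as a linear contextual bandit. They sought threshold policies with $\sqrt T$ regret that change rarely and follow a *make-no-mistakes maxim*: a change should not lower expected reward. They proved that certain updates are harmless in two dimensions, under conditions on the ordering of the decision boundaries, and left open how these objectives trade off. The difficulty is that learning requires trying an arm where its effect is uncertain, and such a trial cannot by itself be certified as an improvement.

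Earlier work meets these demands separately. Few policy changes suffice for near-optimal regret (Abbasi-Yadkori et al., 2011; Ruan et al., 2021; Yu and Oh, 2026), and the reduction of Hanna et al. (2023) uses only policies that maximize a linear score. Greedy policies succeed when contexts are sufficiently diverse (Bastani et al., 2021). None of these results controls the direction of each change. Conservative bandits compare performance with a fixed baseline and allow some slack below it, either cumulatively (Wu et al., 2016; Kazerouni et al., 2017) or in each round (Khezeli and Bitar, 2020).

Closest to the maxim is high-confidence policy improvement (Thomas et al., 2015; Jagerman et al., 2020), which deploys a policy only after certifying it against the current one. These methods rely on randomized policies and do not guarantee sublinear regret. Zhang et al. (2022) certify a single change of a deterministic cutoff from logged data. We know of no earlier $\sqrt T$ regret bound for a sequence of deterministic threshold policies, each better than the last.

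Here we prove such a bound and identify its limits. The algorithm keeps some known improvement in reserve and releases part of it with each uncertain change. The reserve must be released in small amounts. A deterministic rule cannot divide the people who share a context, and this produces a transition from $\sqrt T$ to $\alpha^{1/3}T^{2/3}$ regret when the largest atom $\alpha$ passes $T^{-1/2}$. Our lower bounds show that no algorithm avoids either the reserve or the transition.

### 1.1 Linear contextual bandits

There are $k\ge2$ arms and $T\ge 2$ rounds. Contexts $s_t$ are drawn independently from an unknown distribution $\rho$ on a known bounded set $\mathcal D\subset\mathbb R^d$. Playing arm $a_t$ yields
$$y_t=f_{a_t}(s_t)+\eta_t,\qquad f_a(s)=s^{\mathsf T}\theta^a .$$

**Assumption 1.** Given the past, $s_t$ and $a_t$, the noise $\eta_t$ is 1-subgaussian.

**Assumption 2.** The first coordinate of every context is 1, so that scores have an intercept. Each $\theta^a$ lies in $\Theta=\{\varphi:0\le s^{\mathsf T}\varphi\le1\text{ for all }s\in\mathcal D\}$.

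Write $\mathbb E_\rho$ for the expectation over a fresh context, with everything else held fixed. The gap of arm $a$ is $g_a=\max_if_i-f_a$. The *loss* of a policy $\pi:\mathcal D\to[k]$ is
$$r(\pi)=\mathbb E_\rho\, g_{\pi(s)}(s).$$
If $\pi_t$ is in force in round $t$, the regret is $R_T=\sum_{t\le T}r(\pi_t)$. Its mean is the usual expected regret. The symbols $C$, $C_0$ and $c_0$ denote positive absolute constants, and tildes in asymptotic notation hide logarithmic factors.

### 1.2 Policies that make no mistakes

A *threshold policy* has the form $\pi(s)=\arg\max_as^{\mathsf T}\tilde\theta^a$, for arbitrary $\tilde\theta^1,\dots,\tilde\theta^k\in\mathbb R^d$, with ties going to the smallest index. We are given a threshold policy $\pi_0$, the *incumbent*. An algorithm starts with $\pi_1=\pi_0$, announces a threshold policy $\pi_t$ before seeing $s_t$, and plays $a_t=\pi_t(s_t)$.

**Definition 1.** An algorithm is *$\delta$-monotone* if, for every $\theta\in\Theta^k$, with probability at least $1-\delta$,
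$$r(\pi_1)\ge r(\pi_2)\ge\dots\ge r(\pi_T).$$

### 1.3 Extrapolation and atoms

Two numbers govern our bounds. The first is a constant $\kappa$ such that
$$\mathbb E_\rho h^2\le\kappa\,\mathbb E_\rho\big[h^2\mathbf 1\{\pi_0=a\}\big]\quad\text{for every arm $a$ and linear function $h$.}\tag{1}$$
Taking $h=1$ shows that $\kappa\ge k$. A finite $\kappa$ exists exactly when data from the incumbent identify every $f_a$ on the population. If the non-constant covariates have a joint density, this just means that the incumbent uses each arm with positive probability.

The second is a bound $\alpha\in[0,1]$ on the atoms: $\rho(\{s\})\le\alpha$ for all $s$. We can take $\alpha=0$ as soon as one covariate has a continuous distribution. Neither number involves the rewards.

### 1.4 Feasibility is not enough

Lansdell et al. call an algorithm *feasible* if it never plays an arm whose confidence interval lies wholly below that of another. Their Theorem 1 states a $\tilde O(\sqrt T)$ bound for all feasible algorithms. We cannot build on it, because it fails without further assumptions.

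Take the single context $s=1$, with means $1/4$ and $3/4$, and play the first arm unless it is excluded. The interval for the second arm remains centred at zero. On the confidence event the first arm is therefore never excluded, and the regret is $T/2$. The proof sums confidence widths of arms that need not have been played. Some deliberate exploration is required.

## 2 Monotone, rarely-switching bandits

Let $\hat f_a$ be the least squares fit over $\Theta$ to all rounds so far in which arm $a$ was played. Put $\hat g_a=\max_i\hat f_i-\hat f_a$. The estimated loss $\hat r(\pi)$ is the average of $\hat g_{\pi(s)}(s)$ over all contexts observed so far. Let $\omega$ be the largest atom of their empirical distribution. For an arm $c$, we write $r(c)$ and $\hat r(c)$ for the true and estimated losses of always playing $c$.

### 2.1 Holding a reserve

To learn about arm $a$, we can raise its intercept so that it is played wherever $\hat g_a\le b$. Doing this for each arm in turn gives policies whose losses are small but occur in an unknown order. We instead want exploring policies with *prescribed* losses, spaced more widely than the estimation error.

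Paying for exploration with a known gain is familiar from conservative bandits and from incentivized exploration (Mansour et al., 2015). The new difficulty is that a threshold policy cannot be mixed with another one. Moving its boundary to adjust the loss may remove exactly the contexts that we meant to explore. The solution is to tilt the score of one arm in two opposite directions.

**Lemma 1.** *Let $a$ and $c$ be arms, let $b>0$, and let $\ell^+,\ell^-\in[2b,\ \hat r(c)/2-\omega]$. There are threshold policies $\pi^+$ and $\pi^-$ such that:*

1. *$\ell^\pm\le\hat r(\pi^\pm)\le\ell^\pm+\omega$;*
2. *every $s\in\mathcal D$ with $\hat g_a(s)\le b$ receives arm $a$ under at least one of them.*

Two policies per arm suffice in every dimension. The only obstruction to meeting the targets exactly is the size of the atoms.

### 2.2 The descending rarely-switching bandit

The algorithm runs phases $j=0,\dots,J$ at levels $b_j=2^{-j}$. It updates its estimates only at the end of a phase, and stops when it reaches round $T$. The parameters $A$, $q$ and $J$ are given in Section A.

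**Algorithm 1.**

1. *Wait.* Phase 0 is a waiting phase. In a waiting phase $j$, keep $\pi_0$ for $\lceil\kappa A/b_j\rceil$ rounds. If at its end $\hat r(\pi_0)\ge12k\,b_{j+1}$, all remaining phases are descending phases. Otherwise the next phase is also a waiting phase.
2. *Descend.* In a descending phase $j$, choose the arm $c$ with the largest $\hat r(c)$ and set
$$\ell_i=\Big(4-\frac{i-1}k\Big)b_j,\qquad i=1,\dots,2k.$$
For $a=1,\dots,k$, apply Lemma 1 with $b=b_j$, $\ell^+=\ell_{2a-1}$ and $\ell^-=\ell_{2a}$. Run $\pi^+$ and then $\pi^-$, each for $\lceil A/b_j\rceil$ rounds.
3. *Commit.* After phase $J$, change to the greedy policy $\hat\pi=\arg\max_a\hat f_a$ if the current policy has estimated loss above $32\sqrt{qb_J}$. Make no further change.

An arm with gap $g$ at a context is assigned there for at least about $A/g$ rounds, once the descent has passed that level. This is the allocation of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022), obtained here without randomization. The expensive exploration is done first, since a monotone algorithm cannot return to it.

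### 2.3 High probability improvement in every dimension

**Theorem 1.** *Let $\delta\in(0,1)$, $L=\log(kT/\delta)$ and $K=k^3\kappa dL^3$. Algorithm 1 changes policy at most $k\log_2T+1$ times. With probability at least $1-\delta$, every change strictly lowers the loss, and*
$$R_T\le C\Big(\sqrt{KT}+(\alpha K)^{1/3}T^{2/3}\Big).$$

The algorithm knows nothing about $\rho$ beyond $\kappa$ and $\alpha$. Choosing $\delta\le1/T$ gives the same bound in expectation. The supplementary material contains the proofs of this and the remaining results.

## 3 Results on optimality

In this section the noise is standard Gaussian and $\delta\le1/8$. The lower bounds hold even if the algorithm knows $\rho$, chooses its threshold policies at random, and changes them as often as it likes.

### 3.1 Continuous contexts

The first bound applies to every population and every incumbent.

**Theorem 2.** *Let $h$ be linear, with $|h|\le1/2$ on $\mathcal D$ and $\mathbb E_\rho[h^2\mathbf 1\{\pi_0=a\}]\le1/(4T)$ for some arm $a$. Every $\delta$-monotone algorithm has $\mathbb ER_T\ge T\,\mathbb E_\rho|h|/4$ for some $\theta$.*

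The constant function $h=1/(2\sqrt T)$ always gives $\sqrt T/8$. If no finite $\kappa$ exists, some $h$ vanishes almost everywhere on the region of one arm but not on the population, and the regret is linear. Together with Theorem 1, this classifies all atomless distributions. **The optimal monotone regret is $\tilde\Theta(\sqrt T)$ if the incumbent identifies the model, and $\Theta(T)$ otherwise.**

The product $\kappa d$ in Theorem 1 is also necessary.

**Theorem 3.** *For every $d\ge2$, $\kappa\ge256$ and $T$, there is a two-armed problem with atomless contexts, satisfying (1), on which every $\delta$-monotone algorithm has, for some $\theta$,*
$$\mathbb ER_T\ge c_0\,\frac{\min\{T,\sqrt{\kappa dT}\}}{\log d}.$$

### 3.2 Discrete contexts

Atoms are costly even when the incumbent is a well-conditioned experiment.

**Theorem 4.** *For every $\alpha\in(0,1]$ and $T$, there is a two-armed problem with $d=3$, $\kappa=100$ and atoms at most $\alpha$, on which every $\delta$-monotone algorithm has, for some $\theta$,*
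$$\mathbb ER_T\ge c_0\min\{\alpha T,\ \alpha^{1/3}T^{2/3}\}.$$
*Moreover, there is a parameter $\theta_0$ with the following property. Let $N$ be the expected number of rounds, under $\theta_0$, in which the policy in force assigns some context an arm with gap $1/4$. If $N\le T/8$, then $\mathbb ER_T\ge c_0T/\sqrt{N+1}$ for some $\theta$.*

The second statement shows that a reserve is necessary, however small the atoms are. A gap of $1/4$ can be detected from $O(\log T)$ observations. Yet a monotone algorithm with $\tilde O(\sqrt T)$ regret must leave such a gap uncorrected for $\tilde\Omega(T)$ rounds. One that corrects every evident error within polylogarithmic time has nearly linear regret.

For $\alpha\ge T^{-1/2}$ the minimum in Theorem 4 is its second term. For smaller $\alpha$ that term is at most $\sqrt T$. Padding contexts with zeros where necessary, we obtain the following.

**Corollary 1.** *Fix $\delta\le1/8$ and take two arms. Over problems with parameters $d\ge3$, $\kappa\ge256$ and $\alpha$, the minimax expected regret of $\delta$-monotone algorithms is:*

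1. *$\tilde\Theta(\min\{T,\sqrt{\kappa dT}\})$ when $\alpha=0$, uniformly in $\kappa$, $d$ and $T$;*
2. *$\tilde\Theta(\sqrt T+\alpha^{1/3}T^{2/3})$ for fixed $d$ and $\kappa$, uniformly in $\alpha$ and $T$.*

## 4 Discussion

The goals set by Lansdell et al. can be met together. With one continuous covariate and an incumbent that identifies the model, logarithmically many revisions of a threshold rule give $\tilde O(\sqrt T)$ regret, and every revision is an improvement. With two arms, the price relative to the unconstrained rate $\tilde O(\sqrt{dT})$ (Chu et al., 2011) is a factor $\sqrt\kappa$.

The $T^{2/3}$ term needs both determinism and monotonicity. Without monotonicity, threshold policies attain $\sqrt T$ regret (Hanna et al., 2023). If a lottery is acceptable, one can append an independent uniform number in $[-1,1]$ to the context. This sets $\alpha=0$ and preserves (1), because the new coordinate is uncorrelated with the others on the region of each arm. Under both constraints, information can cost a whole atom per round. The resulting trade-off resembles the hard case of partial monitoring (Bartók et al., 2014).

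There are several caveats. Improvement refers to the population average, so an individual context may lose from a change. The guarantee depends on the linear model and on knowing $T$, $\kappa$ and $\alpha$, and our constants are far from practical. We have not determined the best dependence on $k$, the dependence of the $T^{2/3}$ term on $\kappa$ and $d$, or whether $O(k\log\log T)$ changes suffice for the same guarantee.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- A. Agarwal, M. Dudík, S. Kale, J. Langford and R. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.
- G. Bartók, D. Foster, D. Pál, A. Rakhlin and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. Mathematics of Operations Research, 2014.
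- H. Bastani, M. Bayati and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. Management Science, 2021.
- W. Chu, L. Li, L. Reyzin and R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
- D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- O. Hanna, L. Yang and C. Fragouli. Contexts can be cheap: solving stochastic contextual bandits with linear bandit algorithms. COLT, 2023.
- R. Jagerman, I. Markov and M. de Rijke. Safe exploration for optimizing contextual bandits. arXiv:2002.00467, 2020.
- A. Kazerouni, M. Ghavamzadeh, Y. Abbasi-Yadkori and B. Van Roy. Conservative contextual linear bandits. NeurIPS, 2017.
- K. Khezeli and E. Bitar. Safe linear stochastic bandits. AAAI, 2020.
- B. Lansdell, S. Triantafillou and K. Kording. Rarely-switching linear bandits: optimization of causal effects for the real world. arXiv:1905.13121, 2019.
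- Y. Mansour, A. Slivkins and V. Syrgkanis. Bayesian incentive-compatible bandit exploration. EC, 2015.
- Y. Ruan, J. Yang and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. STOC, 2021.
- D. Simchi-Levi and Y. Xu. Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. Mathematics of Operations Research, 2022.
- P. Thomas, G. Theocharous and M. Ghavamzadeh. High confidence policy improvement. ICML, 2015.
- Y. Wu, R. Shariff, T. Lattimore and C. Szepesvári. Conservative bandits. ICML, 2016.
- S. Yu and M. Oh. Practical and optimal algorithm for linear contextual bandits with rare parameter updates. arXiv:2606.00984, 2026.
- Y. Zhang, E. Ben-Michael and K. Imai. Safe policy learning under regression discontinuity designs with multiple cutoffs. arXiv:2208.13323, 2022.

# Supplementary material

## A Algorithm details

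Let $\beta=C_0dL$, where $C_0\ge1$ is the constant in Lemma B1. Set
$$\varepsilon=\min\Big\{\Big(\frac KT\Big)^{1/2},\ \Big(\frac KT\Big)^{2/3}\alpha^{-1/3}\Big\},\qquad q=\frac\varepsilon{kL},\qquad A=\frac{2k\beta}q,$$
$$b_*=10^6k(\varepsilon+\alpha),\qquad J=\max\{0,\lfloor\log_2(1/b_*)\rfloor\}.$$
When $\alpha=0$, the second entry of the minimum is infinite.

If $q>10^{-6}$, the algorithm keeps $\pi_0$ throughout. Theorem 1 is then trivial, since $\sqrt{KT}\ge\varepsilon T>10^{-6}T$. We therefore assume $q\le10^{-6}$, which gives $A\ge1$. If the hypothesis of Lemma 1 ever fails, the algorithm keeps its current policy to the end. We show below that this does not happen on the high probability event.

Either $\varepsilon=\sqrt{K/T}$ or $\alpha\ge\sqrt{K/T}$, so $b_*\ge T^{-1/2}$. The definitions now give
$$J\le\tfrac12\log_2T\le L,\qquad 10^6q\le b_J\le2b_*,\tag{2}$$
$$b_J\ge b_*=10^6(k^2Lq+k\alpha)\quad\text{if }J\ge1.\tag{3}$$
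There are at most $2kJ+1\le k\log_2T+1$ changes.

## B Proofs of Theorems

### B.1 Proof of Lemma 1

Let $S$ be the set of observed contexts and $\mu$ their empirical distribution. Choose $\nu_a\in(3b/2,2b)$, and $\nu_i\in(0,b/2)$ for $i\ne a$, so that no two scores $F_i=\hat f_i+\nu_i$ tie at a point of $S$. This excludes only finitely many hyperplanes of vectors $\nu$. An arm maximizing $F_i(s)$ has $\hat g_i(s)<2b$. If $\hat g_a(s)\le b$, then $a$ is the unique maximizer. The function $G=\max_{i\ne c}F_i-F_c$ has no zero on $S$.

Give $s\in S$ the weight $\mu(s)\hat g_c(s)\le\omega$. The weights sum to $\hat r(c)$. Order $S$ along a direction that separates its points, and cut at a weighted median. Since contexts include an intercept, this gives a linear function $u$ with no zero on $S$ such that each of $\{u>0\}$ and $\{u<0\}$ has weight at least $\hat r(c)/2-\omega$. Small perturbations of $u$ preserve these properties.

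Distinct $s,s'\in S$ are linearly independent, as both have first coordinate 1. Hence $G(s)s'-G(s')s\ne0$. Perturb $u$ so that it vanishes on none of these finitely many vectors. The ratios $G(s)/u(s)$, for $s\in S$, are then distinct.

For $\lambda\in\mathbb R$, let $\pi^{(\lambda)}$ be the threshold policy with scores $F_i+\lambda u\mathbf 1\{i=c\}$. As $\lambda$ varies, a point $s\in S$ changes arm exactly once, at $\lambda=G(s)/u(s)$. Thus $\hat r(\pi^{(\lambda)})$ is a step function of $\lambda$ whose jumps have size at most $\omega$.

At $\lambda=0$ this function is below $2b$. For large $|\lambda|$, arm $c$ is played on all of $S\cap\{\lambda u>0\}$, so the function is at least $\hat r(c)/2-\omega$. There are therefore $\lambda^+>0>\lambda^-$ at which it lies in $[\ell^+,\ell^++\omega]$ and $[\ell^-,\ell^-+\omega]$, respectively. Take $\pi^\pm=\pi^{(\lambda^\pm)}$.

Finally, let $s\in\mathcal D$ have $\hat g_a(s)\le b$. Of the two numbers $\lambda^\pm u(s)$, one is nonnegative and the other nonpositive. Arm $a$ remains the unique maximizer under the former if $a=c$, and under the latter if $a\ne c$. ∎

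### B.2 Confidence bounds

The next lemma is standard. Its first part follows the least squares argument of Agarwal et al. (2012).

**Lemma B1.** *For a large enough absolute constant $C_0$, with probability at least $1-\delta$, the following hold after every round $n\le T$.*

1. *For each arm, $\mathbb E_\rho[(\hat f_a-f_a)^2N_a]\le\beta$, where $N_a(s)=\#\{t\le n:\pi_t(s)=a\}$.*
2. *For every threshold policy $\pi$ and every $\varphi\in\Theta^k$, the empirical and true means of $s^{\mathsf T}\varphi^{\pi(s)}$ differ by at most $\sqrt{k\beta/n}$. Also $\omega\le\alpha+\sqrt{k\beta/n}$.*

*Proof.* The functions $s\mapsto s^{\mathsf T}\varphi$, $\varphi\in\Theta$, form a compact subset of the unit ball of a space of dimension at most $d$, with the supremum norm on $\mathcal D$. This set contains a $1/T$-net of size at most $(3T)^d$.

Fix an arm $a$ and a net point $f'$, and put $h=f'-f_a$. The excess squared error of $f'$ in round $t$ is
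$$X_t=\mathbf 1\{a_t=a\}\big(h(s_t)^2-2\eta_th(s_t)\big).$$
Since $|h|\le1$, Assumption 1 gives
$$\mathbb E[e^{-X_t/4}\mid\text{past}]\le\mathbb E_\rho e^{-h^2\mathbf 1\{\pi_t=a\}/8}\le\exp\big(-\mathbb E_\rho[h^2\mathbf 1\{\pi_t=a\}]/16\big).$$
Apply Ville's inequality to the resulting supermartingale and take a union bound. With probability at least $1-\delta/4$, for all $a$, $f'$ and $n$,
$$\mathbb E_\rho[h^2N_a]\le4\sum_{t\le n}X_t+16\log\big(4k(3T)^d/\delta\big).$$
With probability at least $1-\delta/4$, we also have $\max_t|\eta_t|\le\sqrt{2\log(8T/\delta)}$. The fit $\hat f_a$ has nonpositive total excess squared error, so its nearest net point has $\sum_tX_t\le2+2\max_t|\eta_t|$. Replacing that net point by $\hat f_a$ changes the left side by at most 2. This proves part 1.

For part 2, consider a class of $[0,1]$-valued functions that has a supremum-norm $1/T$-cover of size $H$ on every set of $n$ points. By symmetrization, Massart's lemma and McDiarmid's inequality, with probability at least $1-\delta'$, all its empirical means are within
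$$2/T+2\sqrt{2\log(2H)/n}+\sqrt{\log(1/\delta')/(2n)}$$
of the true means.

On $n$ points, a threshold policy is determined by the signs of $n\binom k2$ linear forms on $\mathbb R^{kd}$. These have at most $(nk^2)^{kd}$ sign patterns. For the first claim we can thus take $H=(3Tnk^2)^{kd}$. For indicators of single points we can take $H=n+1$. Use $\delta'=\delta/(4T)$ for both classes and each $n$. ∎

Until the end of Section B.3 we work on this event. The policies of Lemma 1 may play an arm far from where it was recently explored. We therefore need an estimate that holds for all threshold policies.

**Lemma B2.** *Suppose that phases $0,\dots,j$ have been completed as described in Algorithm 1. At the end of phase $j$, every threshold policy satisfies*
$$|\hat r(\pi)-r(\pi)|\le8\sqrt{q/b_j}\,\big(b_j+r(\pi)\big).$$

*Proof.* Let $h_{j,a}=\hat f_a-f_a$ at the end of phase $j$. Define $w_{j,a}(s)=b_j$ if phase $j$ is a waiting phase, or if one of its policies assigns arm $a$ to $s$. Otherwise let $w_{j,a}(s)=w_{j-1,a}(s)$. These weights are nonincreasing in $j$. Put
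$$Q_j=\sum_a\frac{h_{j,a}^2}{w_{j,a}},\qquad Q_j^*=\max_{i<j}Q_i,\qquad Q_0^*=0.$$

*Step 1: $\mathbb E_\rho Q_j\le q$.* Let $i\le j$ be the last waiting phase so far. Each policy of a descending phase at level $b$ runs for at least $A/b$ rounds, so
$$1/w_{j,a}\le1/b_i+N_a/A.$$
The incumbent ran for at least $\kappa A/b_i$ rounds. By (1) and Lemma B1, $\mathbb E_\rho h_{j,a}^2/b_i\le\beta/A$. Lemma B1 also gives $\mathbb E_\rho[h_{j,a}^2N_a]/A\le\beta/A$. Summing over arms yields $\mathbb E_\rho Q_j\le2k\beta/A=q$.

*Step 2: at every context and for every arm,*
$$w_{j,a}\le\max\{b_j,\ 4g_a,\ 64Q_j^*\}.\tag{4}$$
This is immediate for waiting phases. Assume it for $j$, let phase $j+1$ be descending, and fix a context and an arm $a$. If $b_j\le\max\{4g_a,64Q_{j+1}^*\}$, then (4) for $j+1$ follows from $w_{j+1,a}\le w_{j,a}$.

Otherwise $g_a<b_j/4$, and both $Q_j$ and $Q_j^*$ are below $b_j/64$. For every arm $i$, the induction hypothesis gives
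$$|h_{j,i}|\le\sqrt{Q_jw_{j,i}}\le\tfrac18\max\{b_j,4g_i\}.$$
In particular $h_{j,i}-g_i\le b_j/8$ and $|h_{j,a}|\le b_j/8$. Hence
$$\hat f_i-\hat f_a=g_a+(h_{j,i}-g_i)-h_{j,a}\le b_j/2=b_{j+1}.$$
So $\hat g_a\le b_{j+1}$ at this context. By Lemma 1, a policy of phase $j+1$ assigns it arm $a$, and $w_{j+1,a}=b_{j+1}$. This proves (4).

*Step 3: values of policies.* Let $e(\pi)=\mathbb E_\rho|h_{j,\pi(s)}(s)|$ and $\sigma=\sqrt{q/b_j}\le10^{-3}$. By (2) and (3), $64jq\le b_j$. Cauchy–Schwarz and the first two steps give
$$e(\pi)^2\le\mathbb E_\rho Q_j\cdot\mathbb E_\rho w_{j,\pi(s)}(s)\le q\big(b_j+4r(\pi)+64jq\big)\le4q\big(b_j+r(\pi)\big).$$
Therefore $e(\pi)\le2\sigma(b_j+r(\pi))$.

Let $\pi^*$ be optimal and $\hat\pi$ greedy. Then
$$r(\hat\pi)\le e(\hat\pi)+e(\pi^*)\le2\sigma\big(2b_j+r(\hat\pi)\big),$$
so $r(\hat\pi)\le b_j$. Both $e(\hat\pi)$ and $e(\pi^*)$ are thus at most $4\sigma b_j$. Pointwise, $h_{j,\pi^*}\le\max_a\hat f_a-\max_af_a\le h_{j,\hat\pi}$. It follows that
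$$\big|\mathbb E_\rho[\hat f_{\hat\pi}-\hat f_\pi]-r(\pi)\big|\le4\sigma b_j+2\sigma\big(b_j+r(\pi)\big).$$
At least $n\ge A/b_j$ rounds have passed, so $\sqrt{k\beta/n}\le\sigma b_j$. By Lemma B1, replacing $\mathbb E_\rho$ with the empirical mean costs at most a further $2\sigma b_j$. ∎

### B.3 Proof of Theorem 1

We proceed through the phases in order. Let $1\le j\le J$, suppose that the earlier phases have been completed, and write $b=b_j$. By (3) and Lemmas B1 and B2, the estimates available at the start of phase $j$ satisfy
$$|\hat r(\pi)-r(\pi)|\le\frac{2b+r(\pi)}{100k},\qquad\omega\le\alpha+\sqrt{2qb}\le\frac b{8k}.\tag{5}$$

*The descent can be carried out.* If $j$ is the first descending phase, then $\hat r(\pi_0)\ge12kb$, so $r(\pi_0)\ge11kb$. Since $r(\pi_0)\le\sum_cr(c)$, some arm has $r(c)\ge11b$. That inequality persists in later phases, because the level only falls. In every descending phase, (5) therefore gives $\max_c\hat r(c)\ge10b$. All targets lie in $[2b,4b]$, so Lemma 1 applies.

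*Each change in the descent is an improvement.* A policy with target $\ell$ has estimated loss in $[\ell,\ell+b/(8k)]$. By (5), its loss is at most $5b$, and hence
$$|r(\pi)-\ell|\le\frac b{8k}+\frac{7b}{100k}<\frac b{4k}.$$
The next target is smaller by $b/k$. This also holds between phases, since $\ell_{2k}=2b+b/k$ and the next phase starts at $2b$. The true losses therefore strictly decrease. The first policy of the descent has loss at most $5b<11kb\le r(\pi_0)$.

*The last change is an improvement.* Let $\gamma=8\sqrt{q/b_J}\le1/100$. Since $\hat r(\hat\pi)=0$, Lemma B2 gives $r(\hat\pi)\le2\gamma b_J$. The algorithm changes to $\hat\pi$ only if the current policy has $\hat r>4\gamma b_J$. In that case its loss exceeds $3\gamma b_J/(1+\gamma)>2\gamma b_J$. If there is no change, its loss is at most $5\gamma b_J/(1-\gamma)$. In both cases, by (2), the final policy has loss at most
$$48\sqrt{qb_J}\le C\sqrt{kq(\varepsilon+\alpha)}\le C\big(\varepsilon+\sqrt{\alpha\varepsilon}\big).$$

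*Regret.* Phase 0 costs at most $2\kappa A$. A waiting phase $j\ge1$ occurs only if $\hat r(\pi_0)<12kb_j$. Then $r(\pi_0)\le13kb_j$ by (5), and the phase costs at most $26k\kappa A$. A descending phase costs at most $2k\cdot(2A/b_j)\cdot5b_j=20kA$. There are at most $2L$ phases, and $k\kappa AL=2C_0K/\varepsilon$. Altogether,
$$R_T\le C\big(K/\varepsilon+T\varepsilon+T\sqrt{\alpha\varepsilon}\big).$$
By the choice of $\varepsilon$, each of the three terms is at most $\sqrt{KT}+(\alpha K)^{1/3}T^{2/3}$. ∎

### B.4 Proof of Theorem 2

Call a change *effective* if it alters the policy on a set of positive $\rho$-measure. We first show that a monotone algorithm cannot move between policies of equal loss.

**Lemma B3.** *Suppose that under $\theta$ all mean rewards lie in $[1/4,3/4]$. For a $\delta$-monotone algorithm, with probability at least $1-2\delta$ under $\theta$, every effective change strictly lowers the loss.*

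*Proof.* Let $z(\pi)=(\mathbb E_\rho[s\mathbf 1\{\pi(s)=a\}])_a\in\mathbb R^{kd}$. Then
$$r(\pi)-r(\pi')=\langle\theta,z(\pi')-z(\pi)\rangle.$$

Threshold policies with $z(\pi)=z(\pi')$ agree almost everywhere. Indeed, they have the same expected score under the parameters defining $\pi$, so $\pi'$ selects a maximizer of that score almost everywhere. As $\pi$ selects the smallest maximizer, $\pi'\ge\pi$ almost everywhere. The intercept coordinates of $z$ give $\mathbb E_\rho\pi'=\mathbb E_\rho\pi$, which forces equality.

Let $B$ be the set of histories containing an effective change that does not strictly lower the loss under $\theta$. At the first such change, put $v=z(\pi_{t+1})-z(\pi_t)$. Then $v\ne0$ and $\langle\theta,v\rangle\le0$. By averaging over the unit sphere, there is a fixed direction $\xi$ for which $B'=B\cap\{\langle\xi,v\rangle<0\}$ has $\mathbb P_\theta(B')\ge\mathbb P_\theta(B)/2$.

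For small $\tau>0$ we have $\theta+\tau\xi\in\Theta^k$. Under this parameter, every history in $B'$ contains a change that raises the loss. Hence $\mathbb P_{\theta+\tau\xi}(B')\le\delta$. As $\tau\to0$, the law of the history converges in total variation to its law under $\theta$. So $\mathbb P_\theta(B)\le2\delta$. ∎

To prove Theorem 2, first let every mean reward be $1/2$. All policies have zero loss, so by Lemma B3 there is no effective change with probability at least $3/4$. This event is determined by the algorithm's own randomness and the data that $T$ rounds of the incumbent would produce.

Now replace $f_a$ by $1/2+h$ or by $1/2-h$. The Kullback–Leibler divergence between the old and new laws of those data is at most $1/8$. By Pinsker's inequality, the event still has probability at least $1/2$. The losses of $\pi_0$ under the two alternatives sum to $\mathbb E_\rho|h|$, so one of them is at least $\mathbb E_\rho|h|/2$. ∎

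### B.5 Proof of Theorem 3

*The problem.* Put $m=\lfloor d/2\rfloor$ and $p=(32/\kappa)^{1/3}\le1/2$. An individual has a uniform group $i\in[m]$ and an independent uniform covariate $x\in[0,1]$. Functions that are affine in $x$ within each group form a space of dimension $2m$. Use as features a basis of this space beginning with the constant 1, and add a zero coordinate if $d$ is odd. The incumbent plays arm 2 exactly when $x<p$.

For real $u$ and $v$,
$$\int_0^1(u+vx)^2dx\le2(u^2+v^2),\qquad\int_0^p(u+vx)^2dx\ge\frac p{16}(u^2+p^2v^2).$$
These give (1) for arm 2 with constant $32/p^3=\kappa$. Reflection gives it for arm 1, since $1-p\ge p$.

Draw independent signs $\xi_i$ with $\mathbb P(\xi_i=1)=1/8$, and set
$$f_1=\tfrac12,\qquad f_2=\tfrac12+\tau\xi_i(x-p),$$
$$\tau=\frac1{4\lambda}\min\Big\{1,\sqrt{\frac m{p^3T}}\Big\},\qquad\lambda=\log_2(16m).$$
The incumbent is optimal in the groups with $\xi_i=-1$, and
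$$r(\pi_0)\ge\frac\tau{4m}\#\{i:\xi_i=1\}.$$
For any policy $\pi$,
$$r(\pi_0)-r(\pi)=\tau\sum_i\xi_iv_i,\qquad v_i=\mathbb E_\rho\big[|x-p|\mathbf 1\{\text{group }i,\ \pi\ne\pi_0\}\big]\ge0.\tag{6}$$

*The incumbent reveals little.* Generate $T$ rounds of data from the incumbent. The algorithm sees these data until its first effective change. Let $\Lambda_{i,t}$ be the log-likelihood ratio of $\xi_i=1$ against $\xi_i=-1$ after $t$ rounds.

It changes only when the individual is in group $i$ and has $x<p$, which has probability $p/m$. The increment is then $2\mu(\xi_i\mu+\eta_t)$, where $\mu=\tau(x-p)$ and $|\mu|\le\tau p$. Given $\xi$, the moment generating function of one round's increment at $\pm\lambda$ is therefore at most
$$1+\frac pm\big(e^{4\lambda^2\tau^2p^2}-1\big)\le1+\frac{8\lambda^2\tau^2p^3}m\le1+\frac1{2T}.$$
Let $E$ be the event that $|\Lambda_{i,t}|\le\log2$ for all $i$ and all $t\le T$. By Ville's inequality,
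$$\mathbb P(E)\ge1-2m\,e^{1/2}2^{-\lambda}\ge3/4.$$
Whenever $|\Lambda_{i,t}|\le\log2$, the posterior probability of $\xi_i=1$ at time $t$ lies in $[1/15,2/9]$.

*Any change is likely to be a mistake.* Suppose that the first effective change follows round $t$, and that $|\Lambda_{i,t}|\le\log2$ for all $i$. This condition depends only on the first $t$ rounds and the algorithm's randomness. We have $\sum_iv_i>0$, and by Markov's inequality the posterior probability that
$$\sum_{i:\xi_i=1}v_i\ge\frac12\sum_iv_i$$
is at most $4/9$. By (6), the change raises the loss with posterior probability above $1/2$. Monotonicity thus bounds by $2\delta\le1/4$ the probability that $E$ holds and an effective change occurs.

So with probability at least $1/2$, $E$ holds and there is no effective change. This event is determined by the data and the algorithm's randomness, and on it the posterior mean of $r(\pi_0)$ is at least $\tau/60$. The Bayes regret is therefore at least $T\tau/120$. Since $m/p^3=m\kappa/32$, the theorem follows. ∎

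### B.6 Proof of Theorem 4

*The problem.* Contexts have the form $(1,x_1,x_2)$. They lie in four clusters, with centres
$$\text{East }(1,0),\qquad\text{West }(-1,0),\qquad\text{North }(0,1),\qquad\text{South }(0,-1).$$
Let $M$ be the smallest positive even integer with $1/(4M)\le\alpha$. Then $1/(4M)\ge\alpha/8$. Put $\zeta=1/(100T)$, and choose a symmetric set of $M$ nonzero numbers in $[-\zeta,\zeta]$. Each cluster consists of its centre shifted in the $x_1$ direction by these numbers. Let $\mathcal D$ be the resulting $4M$ points and let $\rho$ be uniform. The incumbent plays arm 1 on the points with $x_1>0$ and arm 2 on the rest.

To check (1), let $h(s)=s^{\mathsf T}v$, with $v=(v_0,v_1,v_2)$. Then $\mathbb E_\rho h^2\le3\|v\|^2$. Each arm receives mass at least $1/8$ in North, in South, and in one of East and West. The squared values of $h$ at these three centres sum to
$$(v_0\pm v_1)^2+2v_0^2+2v_2^2\ge\|v\|^2/2.$$
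Within a cluster, $h^2$ is at least half its value at the centre, minus $\zeta^2v_1^2$. Hence
$$\mathbb E_\rho[h^2\mathbf 1\{\pi_0=a\}]\ge\tfrac18\big(\tfrac14-3\zeta^2\big)\|v\|^2\ge0.03\|v\|^2,$$
and (1) holds with $\kappa=100$.

*A reserve costs an atom per round.* Define $\theta_0$ by $f_1=1/2+x_2/4$ and $f_2=1/2$. The arms tie on East and West. Call a policy *exact* if it plays arm 1 throughout North and arm 2 throughout South. Exact policies have zero loss under $\theta_0$. Every other policy assigns some context an arm with gap $1/4$, and has loss at least $\alpha/32$. Thus $N$ is the expected number of rounds with an inexact policy, and
$$\mathbb E_{\theta_0}R_T\ge\alpha N/32.\tag{7}$$

*Without a reserve the policy is frozen.* Suppose $N\le T/8$, and let $n=\lfloor4N\rfloor+1\le T/2+1$. By Markov's inequality, with probability at least $3/4$ under $\theta_0$, one of $\pi_1,\dots,\pi_n$ is exact. On the event of Lemma B3, no effective change can follow an exact policy. So with probability at least $1/2$, the policies $\pi_n,\dots,\pi_T$ coincide on $\mathcal D$ and are exact.

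Along the line $x_2=0$, a two-armed threshold policy changes arm at most once. It is therefore constant on East or constant on West. There are four choices of an arm $a$ and a cluster $U\in\{\text{East},\text{West}\}$. For at least one of them, the event
$$E=\{\text{for all $t\ge n$, $\pi_t$ is exact and plays arm $a$ nowhere on $U$}\}$$
has $\mathbb P_{\theta_0}(E)\ge1/8$.

*The frozen policy misses a direction.* Let $P$ be North if $a=1$ and South if $a=2$. Choose the signs in
$$h=(1\pm x_1\pm x_2)/2$$
so that $h$ equals 1 at the centre of $U$, and vanishes at the centres of $P$ and of the cluster opposite $U$. Obtain $\theta_1$ from $\theta_0$ by adding $\tau h$ to $f_a$, where $\tau=1/(20\sqrt n)$. Since $|h|\le2$ on $\mathcal D$, we have $\theta_1\in\Theta^k$.

Stop the process at the first round $t\ge n$ whose policy violates the condition defining $E$, before its reward is observed. The stopped history determines whether $E$ occurs. From round $n$ until stopping, arm $a$ is played only on $P$ and on the cluster opposite $U$, where $|h|\le\zeta$. By the chain rule, the Kullback–Leibler divergence between the laws of the stopped history under $\theta_0$ and $\theta_1$ is at most
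$$2(n-1)\tau^2+T\tau^2\zeta^2\le2n\tau^2=1/200.$$
Pinsker's inequality gives $\mathbb P_{\theta_1}(E)\ge1/8-1/20=3/40$.

Under $\theta_1$, arm $a$ is better by at least $\tau/2$ throughout $U$, which has mass $1/4$. On $E$ this advantage is lost for at least $T/2$ rounds. Therefore
$$\mathbb E_{\theta_1}R_T\ge\frac3{40}\cdot\frac T2\cdot\frac\tau8\ge\frac{c_0T}{\sqrt{N+1}}.\tag{8}$$
This is the second statement of the theorem.

For the first, if $N>\min\{T/8,(T/\alpha)^{2/3}\}$, apply (7). Otherwise (8) applies with $N+1\le2(T/\alpha)^{2/3}$, and gives regret at least a constant times $\alpha^{1/3}T^{2/3}$. ∎
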